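# Modular Rate Assignment in CDMA Networks: A Sharp Convergence Threshold and an Algorithm for the Exact Feasible Region

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers proportionally fair rate assignment in a multi-cell CDMA uplink that feeds a wired network. The modular algorithm of Price and Javidi gives a share $\sigma$ of each mobile's utility to the MAC layer, and was stated to converge for all small step sizes. We show that convergence depends on $\sigma$, and we find the threshold. Let $\gamma$ be the target $E_b/N_t$ and $K$ the interference limit. If $2\gamma/(4+\gamma)<\sigma<1$, the algorithm converges geometrically on every network under an explicit step-size bound, even with constant forward delays and bounded time-varying feedback delays. If $\sigma<2\gamma/(4+\gamma)$ and $K\ge\gamma/4$, there is a network on which no step sizes give convergence to the optimum.

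We then construct a modular algorithm that needs no $\sigma$ and runs transport, MAC and power control simultaneously. For every $\gamma$ and $K$, given positive channel gains, undelayed radio signaling and small step sizes in any ratio, it converges geometrically to the optimum over the exact feasible region. The earlier algorithm uses an inner approximation of this region, and the gain in geometric mean rate can approach a factor of $1+K$.

## I. INTRODUCTION

An elastic wireless source must respect two limits. The transport layer protects the wired links from congestion, and the MAC layer protects the base stations from interference. Separate modules for these tasks are easier to deploy than a merged protocol, but they are useful only if they settle on a common, efficient rate.

Price and Javidi [1] proposed such a modular design for CDMA networks. It splits each mobile's utility between the layers in proportions $\sigma$ and $1-\sigma$, and reconciles the two rates through a price. Their main result, [1, Theorem 1], states that the rates converge to the proportionally fair point of a simplified feasible region when the step sizes are small. It places no restriction on $\sigma\in(0,1)$, gives no rate, and assumes no delays. The role of $\sigma$ and the interaction with power control are left there as open problems.

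In this paper, we first determine when that algorithm converges. The statement in [1] is false for small $\sigma$. Each network has a threshold below which no step sizes work and above which all small step sizes work, also under delays (Theorem 1). For $\gamma<4$ and $K\ge\gamma/4$, the worst-case threshold is exactly $2\gamma/(4+\gamma)$, and convergence above it is geometric (Theorem 2).

We then remove the restrictions on $\sigma$ and $\gamma$ by changing the way the layers are coordinated. With positive channel gains, undelayed radio signaling and small steps, the new algorithm converges geometrically to the optimum of the original, unsimplified problem (Theorem 3). It uses measured interference and does not assume that power control has settled.

Section II reviews related work and the model. Section III analyzes the algorithm of [1], and Section IV presents the new one. Section V gives examples, Section VI concludes, and the appendices contain the proofs of the theorems.

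## II. BACKGROUND MATERIAL

### A. Previous and Related Work

Low and Lapsley [2] proved convergence of asynchronous dual flow control. Bianchi, Ananduta and Grammatico [3] extended this to strongly convex problems with convex coupling constraints. Linear rates follow from error bounds, as in Luo and Tseng [4] and Necoara and Nedelcu [5]. These results rely on a smooth dual function. The proof in [1] also treats the MAC rate as a differentiable function of the prices, but that rate maximizes a nonconcave function and can jump.

Such jumps are familiar for nonconcave utilities. Lee, Mazumdar and Shroff [6] showed that they can destabilize rate control. Hande, Zhang and Chiang [7] related convergence to continuity of the allocation at the optimal prices. The negative part of Theorem 1 follows the same principle. Our contribution is the explicit threshold, together with a constant-step analysis that handles discontinuous responses, delays and nonunique prices. This analysis is a discrete-time version of the passivity approach of Wen and Arcak [8].

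Our second algorithm draws on cross-layer power control. The logarithmic change of variables is standard; see Chiang [9]. The interference signals are those of Huang, Berry and Honig [10] and of the load-spillage method of Hande, Rangan, Chiang and Wu [11]. The base stations use the predictor-corrector multiplier step of Chen and Teboulle [12].

The closest rate result that we know is that of Chakraborty et al. [13]. For a different cross-layer model, they prove linear convergence of a synchronous proximal ADMM under an assumed error bound. In our setting we prove the error bound, allow delays in the congestion loop, and leave the wired link rule unchanged.

### B. Network Setting and CDMA Interference Model

We use the model of [1]. There are $M$ sources, of which the first $N\ge1$ are mobiles. Source $i$ has transport rate $x_i$, and mobile $i$ has MAC rate $\alpha_i$. Wired link $j$ has capacity $C_j>0$. We set $\psi_{ij}=1$ if source $i$ uses link $j$, and $\psi_{ij}=0$ otherwise. Every wired source uses some link.

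Mobile $i$ is tracked by sector $b(i)$ and has gain $g_{il}$ to sector $l$. Put $a_{il}=g_{il}/g_{ib(i)}$. Let $y_i$ be the power of mobile $i$ received at $b(i)$, relative to thermal noise. The rise over thermal, the interference and the SINR are

$$Z_l(y)=\sum_{i\le N}a_{il}y_i,\qquad I_i(y)=1+Z_{b(i)}(y)-y_i,\qquad S_i(y)=\frac{y_i}{I_i(y)}. \tag{1}$$

We measure rates in units of $W/\gamma$, where $W$ is the chip bandwidth. This only rescales the prices and step sizes of [1]. The requirement $E_b/N_t\ge\gamma$ becomes $\alpha_i\le S_i(y)$, and the peak rate $W/4$ becomes $\bar\alpha=\gamma/4$.

Throughout,

$$s(x)=\frac{x}{1+x},\qquad \kappa=\frac K{1+K},\qquad \phi(u)=u-1-\log u,\qquad U(x)=\sum_i\log x_i .$$

Norms are Euclidean or spectral. We fix a ceiling $X$ on transport rates that never binds at a feasible point: $X>\bar\alpha$, and $X$ exceeds the smallest capacity on the route of each wired source.

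### C. Cross-Layer Optimal Rate Assignments

The feasibility conditions of [1] are:

- **A.** $\sum_i\psi_{ij}x_i\le C_j$ for every link.
- **B.** $Z_l(y)\le K$ for every sector.
- **C.** $\alpha_i\le S_i(y)$ for every mobile.
- **D.** $x_i=\alpha_i$ for every mobile.
- **E.** $\alpha_i\le\bar\alpha$ for every mobile.

**Problem Q.** Maximize $U(x)$ subject to A–E.

The algorithm of [1] addresses a simplified problem in which the powers do not appear.

**Problem P.** Maximize $U(x)$ subject to A, D, E and $\sum_{i\le N}a_{il}s(\alpha_i)\le\kappa$ for every sector.

If $x$ is feasible for P, then the powers $y_i=(1+K)s(x_i)$ make it feasible for Q. If $x$ is feasible for Q, then $x_i\le y_i$ for the mobiles, so $x/(1+K)$ is feasible for P. The optimal geometric mean rate of Q is therefore between $1$ and $1+K$ times that of P.

## III. DISTRIBUTED ALGORITHM FOR MODULAR RATE ASSIGNMENTS

The algorithm of [1] is a gradient projection method with five parts. Write $q_i=\sum_j\psi_{ij}\lambda_j$, $p_i=\sum_la_{il}\mu_l$ and $\nu_i=\nu_i^+-\nu_i^-$. For wired sources, $p_i=\nu_i=0$.

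**Base Algorithm**

$$\mu_l\leftarrow\Big[\mu_l+\beta\Big(\sum_{i\le N}a_{il}s(\alpha_i)-\kappa\Big)\Big]^+ \tag{2}$$

**Link Algorithm**

$$\lambda_j\leftarrow\Big[\lambda_j+\xi\Big(\sum_i\psi_{ij}x_i-C_j\Big)\Big]^+ \tag{3}$$

**Wireless Algorithm**

$$\nu_i^+\leftarrow[\nu_i^++\zeta_1(x_i-\alpha_i)]^+,\qquad \nu_i^-\leftarrow[\nu_i^-+\zeta_2(\alpha_i-x_i)]^+ \tag{4}$$

**Transport Layer Source Algorithm.** With $c_i=1-\sigma$ for mobiles and $c_i=1$ for wired sources,

$$x_i=\arg\max_{0<x\le X}\{c_i\log x-(q_i+\nu_i)x\}. \tag{5}$$

**MAC Layer Source Algorithm.** With ties broken arbitrarily,

$$\alpha_i\in\arg\max_{0<\alpha\le\bar\alpha}\{\sigma\log\alpha+\nu_i\alpha-p_is(\alpha)\}. \tag{6}$$

We call each instance of (5) or (6) a *module*, and we allow the following delays. The rate of module $r$ reaches price $k$ after a constant forward delay $d_{kr}\ge0$. In slot $t$, module $r$ uses a value of price $k$ that is $\tau_{kr}(t)\ge0$ slots old. These ages are arbitrary subject to

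$$d_{kr}+\tau_{kr}(t)\le\tau .$$

This includes a transport layer that updates less often than the MAC layer. The setting of [1] is $\tau=0$. Initial prices are nonnegative and otherwise arbitrary.

Fix an optimal solution $x^*$ of P. A *multiplier* is a pair $(\lambda,\mu)\ge0$ that vanishes on the constraints that are slack at $x^*$, and for which

$$\omega_i:=1/x_i^*-q_i-p_is'(x_i^*) \tag{7}$$

is nonnegative for mobiles with $x_i^*=\bar\alpha$ and zero for all other sources. Multipliers exist, since lowering all rates strictly relaxes every tight constraint (the Mangasarian–Fromovitz condition). Define

$$\sigma(\lambda,\mu)=\max_{i\le N}\ \sup_{\substack{0<\alpha\le\bar\alpha\\ \alpha\ne x_i^*}}\ \frac{p_is'(x_i^*)\dfrac{(\alpha-x_i^*)^2}{1+\alpha}-\omega_i(x_i^*-\alpha)}{\phi(\alpha/x_i^*)} . \tag{8}$$

Let $\sigma_-$ and $\sigma_+$ be the infimum and supremum of (8) over all multipliers. They coincide when the multiplier is unique.

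The algorithm *converges to $x^*$* if $x_i(t)\to x_i^*$ for all sources and $\alpha_i(t)\to x_i^*$ for all mobiles. Convergence is *geometric* if the error is at most $C\vartheta^t$ for some $C$ and some $\vartheta<1$, which may depend on the trajectory.

**Theorem 1:** Let $\gamma,K>0$ and $0<\sigma<1$.

(a) If $\sigma<\sigma_-$, then (2)–(6) does not converge to $x^*$, for any positive step sizes and any initial state.

(b) If $\sigma>\sigma_-$, then (2)–(6) converges to $x^*$ from every initial state whenever

$$2(\tau+1)X^2\big(\xi\|\psi\|^2+\beta\|a\|^2+2\zeta_1+2\zeta_2\big)<\min\{1-\sigma,\ \sigma-\sigma_-\}. \tag{9}$$

(c) If (9) holds with $\sigma_+$ in place of $\sigma_-$, then the rates and the prices converge geometrically.

The next theorem evaluates the thresholds. Let $\hat x=\max_{i\le N}x_i^*$.

**Theorem 2:**

(a) If $\bar\alpha\hat x\le1$, then

$$\sigma_+\le\frac{\bar\alpha+\sqrt{\bar\alpha\hat x}}{1+\bar\alpha}.$$

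In particular, if $\gamma\le 4$, then $\sigma_+\le2\gamma/(4+\gamma)$ on every network.

(b) If some mobile has $x_i^*<\bar\alpha$ and no saturated link on its route, then

$$\sigma_-\ge\max\Big\{2s(x_i^*),\ \frac{\gamma}{4+\gamma}\Big\}.$$

(c) If $K\ge\gamma/4$ and $\sigma<2\gamma/(4+\gamma)$, there is a single-sector network with a unique optimum for which $\sigma<\sigma_-$.

Both theorems are proved in Appendix II. For $K\ge\gamma/4$ they decide the claim of [1] for every $\sigma$ other than $2\gamma/(4+\gamma)$. In particular, when $\gamma\ge4$ no value of $\sigma$ works on all networks.

Theorem 2(a) also reaches beyond the convex case. The convex reformulation of P in [1] requires $\gamma\le4$. For any $\gamma$, however, the bound is less than one as soon as every optimal spreading gain exceeds $\gamma^2/4$. A suitable $\sigma$ then gives geometric convergence to the global optimum.

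## IV. PRACTICAL DISTRIBUTED IMPLEMENTATION

To implement (2)–(6), [1] makes two approximations that its theorem does not cover. The bases use the measured rise over thermal, and the wired links see the MAC rate instead of the transport rate. We now give an algorithm that uses these physical quantities directly and solves Problem Q.

### A. Signaling Mechanisms

We represent Condition E by a private virtual link of capacity $\bar\alpha$ on each mobile's route. From here on, $\psi$, $C_j$ and $\lambda$ include these links. Put $Y=1+K$ and $z=\log y$, with $y(0)\in(0,Y]^N$. Slot $t$ consists of the following steps.

**Transport Layer Source Algorithm.** Source $i$ observes its delayed route price $\tilde q_i$ and permits the rate $1/\tilde q_i\in(0,\infty]$. A wired source sends at $x_i(t)=\min\{X,1/\tilde q_i\}$.

**MAC Layer Source Algorithm.** Mobile $i$ computes the fraction of the permitted rate that its radio cannot carry, and an associated load:

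$$w_i=[1-\tilde q_iS_i(y(t))]^+,\qquad \ell_i=w_i/I_i(y(t)). \tag{10}$$

It reports $\ell_i$ to its own base.

**Base Broadcast.** Base $l$ broadcasts

$$\hat\mu_l=[\mu_l(t)+\beta(Z_l(y(t))-K)]^+,\qquad \chi_l=\sum_{k:\,b(k)=l}\ell_k . \tag{11}$$

Mobile $i$ obtains $\hat p_i=\sum_la_{il}\hat\mu_l$ and $\pi_i=\sum_la_{il}\chi_l-\ell_i$. Each sum can be measured with a pricing pilot of the kind used in [1].

**Power Control Algorithm.** With step size $\epsilon$,

$$z_i(t+1)=\arg\max_{z\le\log Y}\Big\{(w_i-\pi_iy_i(t))z-\hat p_ie^z-\frac{(z-z_i(t))^2}{2\epsilon}\Big\}. \tag{12}$$

The mobile then transmits at the smaller of the rates that the two layers allow:

$$x_i(t)=\alpha_i(t)=\min\{1/\tilde q_i,\ S_i(y(t+1))\}. \tag{13}$$

**Base and Link Algorithms.** The links run (3), with the delays of Section III. The bases set

$$\mu_l(t+1)=[\mu_l(t)+\beta(Z_l(y(t+1))-K)]^+ . \tag{14}$$

The transport layer needs no information about the radio. When the radio is the bottleneck, the MAC layer simply holds the flow back, and $w_i$ replaces both $\sigma$ and $\nu_i$.

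### B. Convergence Result

**Theorem 3:** Let $\gamma,K>0$, and suppose that all $a_{il}$ are positive. Then Problem Q has a unique optimal rate vector $x^*$. There is a constant $m>0$, depending only on the data of Q and on $X$, such that the following holds. If the step sizes are positive and satisfy

$$6N\epsilon\le1,\qquad 16\beta\epsilon Y^2\|a\|^2\le1,\qquad 2(\tau+1)\xi\|\psi\|^2<m, \tag{15}$$

then, from every initial state, the algorithm (3), (10)–(14) converges geometrically to $x^*$. The prices converge geometrically, and the powers converge geometrically to a vector that satisfies B and C at $x^*$.

*Proof:* See Appendix III.

Conditions C and D hold in every slot. Conditions A, B and E may be violated in the transient, by geometrically vanishing amounts. Since (15) contains only upper bounds, the loops need no separation of time scales, and only the link step has to shrink with the delay.

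## V. EXAMPLES

**Impact of the Utility Split.** The simulations in [1] use $\gamma=4$ dB, $K=6$ dB and $\sigma=0.75$. Here $\bar\alpha\approx0.628$ and $\kappa\approx0.7992$, and the worst-case threshold is about $0.7715$.

Take three sectors with one mobile each, all relative cross gains equal to $0.55$, and ample wired capacity. Adding the sector constraints gives $2.1\sum_is(x_i)\le3\kappa$. Since $\log x$ is strictly concave as a function of $s(x)\le1/2$, the unique optimum has

$$s(x_i^*)=\kappa/2.1\approx0.3806<s(\bar\alpha)\approx0.3857.$$

Theorem 2(b) gives $\sigma_->0.76$. With $\sigma=0.75$, therefore, no step sizes give convergence to the optimum of this network. On the other hand, Theorem 2(a) shows that $\sigma=0.75$ is safe whenever $\hat x\le0.55$.

**Impact of the Simplified Region.** Take $n$ mobiles in separate sectors, with ample wired capacity. Each has relative gain $1$ to one additional sector and $1/n$ to the other mobiles' sectors. For large $n$, the powers $y_i=K/n$ support the rates $K/(n+K)$ in Q.

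In P we have $\sum_is(x_i)\le\kappa$, and hence $\prod_i(1-s(x_i))\ge1-\kappa$. The geometric mean rate is then at most $(\kappa/n)(1+K)^{1/n}$. The ratio of the two optimal geometric means thus tends to $1+K$, which is almost five at $K=6$ dB.

## VI. CONCLUSIONS AND FUTURE WORK

We have found the threshold on $\sigma$ that governs the modular algorithm of [1]. We have also given a modular algorithm that, under the assumptions of Theorem 3, reaches the exact cross-layer optimum for every $\gamma$.

Several questions remain. Theorem 1 does not decide the case $\sigma=\sigma_-$. Its negative part also applies to the rate-dependent step sizes of [1, Corollary 1], but its positive parts are proved only for constant steps. Theorem 3 does not cover delayed radio signaling, and we have not treated time-varying channels.

## APPENDIX I: A LEMMA ON DELAYED PRICES

Below, $C$ without a subscript is a constant whose value may change, and $\Delta f(t)=f(t+1)-f(t)$.

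**Fact 1** (Hoffman [14]): If a finite system of linear equations and inequalities has a solution, then the distance from any point to the solution set is at most a fixed constant times the largest violation at that point.

Consider modules with bounded rates $v_r(t)$, and prices

$$\theta_k(t+1)=\Big[\theta_k(t)+\eta_k\Big(\sum_rh_{kr}(v_r(t-d_{kr}))-\bar h_k\Big)\Big]^+,$$

where $h_{kr}$ is $B_{kr}$-Lipschitz. Fix $v^*$ with $h_k^*:=\sum_rh_{kr}(v_r^*)-\bar h_k\le0$ for all $k$. Call $k$ *slack* if $h_k^*<0$. Put

$$e(t)=v(t)-v^*,\qquad f_{kr}(t)=h_{kr}(v_r(t))-h_{kr}(v_r^*),$$
$$\theta_k^r(t)=\theta_k(t-\tau_{kr}(t)),\qquad \Lambda=\|B^{\mathsf T}\mathrm{diag}(\eta)B\|.$$

**Definition 1:** Fix $m>0$ and a sequence $R(t)\ge0$. A vector $\theta^*\ge0$ and a sequence $V(t)\ge0$ form an *admissible pair* if $\theta_k^*=0$ for slack $k$ and, for all $t\ge0$,

$$\sum_{k,r}f_{kr}(t)(\theta_k^r(t)-\theta_k^*)\le-\frac m2\|e(t)\|^2-R(t)-\Delta V(t). \tag{16}$$

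We also write

$$\delta(T)^2=\sum_{t=T-2\tau-1}^{T}\big(\|e(t)\|^2+R(t)\big).$$

**Lemma 1:** Suppose that $2(\tau+1)\Lambda<m$ and that an admissible pair exists.

(i) The sequences $\theta$ and $V$ are bounded, and $\sum_t(\|e(t)\|^2+R(t))<\infty$. For large $t$, the slack prices vanish and $\|\Delta\theta(t)\|\le C\sum_{n=t-\tau}^t\|e(n)\|$.

(ii) Suppose also that, for every large $T$, some admissible pair satisfies

$$\|\theta(T)-\theta^*\|^2+V(T)\le C\delta(T)^2. \tag{17}$$

Then $e$ and $R$ tend to zero geometrically, and $\theta$ converges geometrically.

*Proof:* Let $f_k(t)=\sum_rf_{kr}(t-d_{kr})$. The projection inequality gives, for every $u\ge0$,

$$\Delta\theta_k(t)\,(\theta_k(t+1)-u)\le\eta_k(h_k^*+f_k(t))(\theta_k(t+1)-u).$$

Let $E(t)=\sum_k(\theta_k(t)-\theta_k^*)^2/(2\eta_k)$. Taking $u=\theta_k^*$ and using $h_k^*(\theta_k(t+1)-\theta_k^*)\le0$, we get

$$\Delta E(t)\le\sum_kf_k(t)(\theta_k(t+1)-\theta_k^*). \tag{18}$$

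Taking $u=\theta_k(t)$ gives

$$\Delta\theta_k(t)^2\le\eta_k^2f_k(t)^2+2\eta_kh_k^*\Delta\theta_k(t). \tag{19}$$

Fix $T\ge2\tau+1$ and $T'>T+\tau$. Define

$$\mathsf e_r^2=\sum_{t=T-2\tau}^{T'-1}e_r(t)^2,\qquad \mathsf d_k^2=\sum_{t=T-\tau}^{T'-1}\Delta\theta_k(t)^2,\qquad \mathsf g^2=\sum_k|h_k^*|\,\theta_k(T-\tau).$$

When (19) is summed, its last term telescopes. Minkowski's inequality then gives

$$\mathsf d_k\le\eta_k(B\mathsf e)_k+C\mathsf g. \tag{20}$$

Now sum (18) over $T\le t<T'$, and index each term by the slot in which the rate was chosen. The right side becomes

$$\sum_{t=T}^{T'-1}\sum_{k,r}f_{kr}(t)\big(\theta_k(\min\{t+d_{kr}+1,T'\})-\theta_k^*\big)+b_0-b_1, \tag{21}$$

where

$$b_0=\sum_{k,r}\sum_{t=T-d_{kr}}^{T-1}f_{kr}(t)(\theta_k(t+d_{kr}+1)-\theta_k^*),$$
$$b_1=\sum_{k,r}\sum_{t=T'-d_{kr}}^{T'-1}f_{kr}(t)(\theta_k(T')-\theta_k^*).$$

The price in the first sum of (21) differs from $\theta_k^r(t)$ by at most the sum of $|\Delta\theta_k(n)|$ over $t+d_{kr}-\tau\le n\le\min\{t+d_{kr},T'-1\}$. By Cauchy–Schwarz for each of the $\tau+1$ offsets, and by (20), replacing that price by $\theta_k^r(t)$ costs at most

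$$(\tau+1)\sum_k(B\mathsf e)_k\mathsf d_k\le(\tau+1)\Lambda\|\mathsf e\|^2+C\mathsf g\|\mathsf e\|.$$

Also, $|b_1|\le\frac12E(T')+C\sum_{t=T'-\tau}^{T'-1}\|e(t)\|^2$. Apply (16) and put $c=m/2-(\tau+1)\Lambda>0$. We obtain

$$\begin{aligned}\tfrac12E(T')+V(T')+c\|\mathsf e\|^2+\sum_{t=T}^{T'-1}R(t)\le{}&E(T)+V(T)+|b_0|+\tfrac m2\delta(T)^2\\&+C\mathsf g\|\mathsf e\|+C\sum_{t=T'-\tau}^{T'-1}\|e(t)\|^2 .\end{aligned} \tag{22}$$

The constants here do not depend on $T$, $T'$ or the admissible pair.

The last sum in (22) is bounded because the rates are bounded. Fixing $T$ and varying $T'$ proves the boundedness and summability claims. In particular $f_k(t)\to0$, so each slack price reaches zero and stays there. For the other prices, $|\Delta\theta_k(t)|\le\eta_k|f_k(t)|$. This proves (i).

For (ii), take $T$ large and use the pair in (17). By (i), $\mathsf g=0$ and $|b_0|\le C\delta(T)(\sqrt{E(T)}+\|\mathsf e\|)$. Absorb the term in $\|\mathsf e\|$ by Young's inequality and let $T'\to\infty$. With $\Sigma(T)=\sum_{t\ge T}(\|e(t)\|^2+R(t))$, we find

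$$\Sigma(T+1)\le\Sigma(T)\le C\delta(T)^2=C\big(\Sigma(T-2\tau-1)-\Sigma(T+1)\big).$$

Hence $\Sigma(T+1)\le\frac C{1+C}\Sigma(T-2\tau-1)$, and $\Sigma$ decays geometrically. By (i), so does $\Delta\theta$. ∎

## APPENDIX II: SUPPORTING LEMMAS AND PROOFS FOR THEOREMS 1 AND 2

**Lemma 2:** Given a multiplier, set $\nu_i=(1-\sigma)/x_i^*-q_i$ for each mobile, and let $\Phi_i$ be the objective in (6) at these prices. Then $x_i^*$ maximizes $\Phi_i$ for every mobile if and only if $\sigma\ge\sigma(\lambda,\mu)$. Moreover,

$$\Phi_i(x_i^*)-\Phi_i(\alpha)\ge(\sigma-\sigma(\lambda,\mu))\,\phi(\alpha/x_i^*).$$

*Proof:* Write $x=x_i^*$. By (7), $\nu_i=-\sigma/x+p_is'(x)+\omega_i$. Also,

$$s(\alpha)-s(x)-s'(x)(\alpha-x)=-s'(x)\frac{(\alpha-x)^2}{1+\alpha}.$$

Therefore

$$\Phi_i(x)-\Phi_i(\alpha)=\sigma\phi(\alpha/x)-p_is'(x)\frac{(\alpha-x)^2}{1+\alpha}+\omega_i(x-\alpha).$$

Both claims follow from (8). ∎

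*Proof of Theorem 1(a):* Suppose that the rates converge to $x^*$. The prices of slack constraints are then eventually zero, and all other price increments tend to zero. Delayed and current prices thus differ by $o(1)$.

For large $t$, the maximum in (5) is interior, so

$$q_i+\nu_i=c_i/x_i^*+o(1).$$

The first-order condition for (6) gives

$$\sigma/\alpha_i+\nu_i-p_is'(\alpha_i)\ge o(1),$$

with equality up to $o(1)$ if $x_i^*<\bar\alpha$. Together these give $q_i+p_is'(\alpha_i)\le1/x_i^*+o(1)$ for each mobile. Hence $q$, $p$ and $\nu$ are bounded. Every tight constraint involves some source, so $\lambda$ and $\mu$ are bounded too.

Take a subsequential limit of $(\lambda,\mu,\nu)$. By the relations above, $(\lambda,\mu)$ is a multiplier and $\nu_i=(1-\sigma)/x_i^*-q_i$. Passing to the limit in (6) shows that $x_i^*$ maximizes $\Phi_i$. Lemma 2 now gives $\sigma\ge\sigma_-$. The same argument applies to any variable step sizes that have positive finite limits. ∎

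*Proof of Theorem 1(b):* Use Appendix I with $\theta=(\lambda,\mu,\nu^+,\nu^-)$ and $v=(x,\alpha)$, and let $v^*$ have $x_i=x_i^*$ and $\alpha_i=x_i^*$. Since $s$ is 1-Lipschitz,

$$\Lambda\le\xi\|\psi\|^2+\beta\|a\|^2+2\zeta_1+2\zeta_2.$$

By (9), we can choose a multiplier for which

$$m:=\min\{1-\sigma,\ \sigma-\sigma(\lambda,\mu)\}/X^2>2(\tau+1)\Lambda.$$

Complete it to a vector $\theta^*\ge0$ with $\nu_i^+-\nu_i^-=(1-\sigma)/x_i^*-q_i$.

Let $U_r$ be the logarithmic term in the objective of module $r$. That module maximizes $U_r-\sum_k\theta_k^rh_{kr}$, so

$$\sum_k\theta_k^rf_{kr}\le U_r(v_r)-U_r(v_r^*).$$

At the prices $\theta^*$, moving from $v_r^*$ to $v_r$ lowers the objective of a transport module by $c_i\phi(v_r/v_r^*)$. For a MAC module, the loss is bounded below by Lemma 2. Since $\phi(v/x)\ge(v-x)^2/(2X^2)$ for $v,x\in(0,X]$, in both cases

$$U_r(v_r)-U_r(v_r^*)-\sum_k\theta_k^*f_{kr}\le-\frac m2e_r^2.$$

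Adding the last two inequalities and summing over $r$ gives (16) with $R=V=0$. Lemma 1(i) yields $e\to0$. ∎

*Proof of Theorem 1(c):* Take $m=\min\{1-\sigma,\sigma-\sigma_+\}/X^2$. Every completed multiplier is now admissible with this same $m$. These vectors form the polyhedron defined by $\theta\ge0$, by $\theta_k=0$ for slack $k$, and by

$$U_r'(v_r^*)-\sum_k\theta_kh_{kr}'(v_r^*)=0,$$

where "$=$" is replaced by "$\ge$" for a MAC module with $v_r^*=\bar\alpha$.

For large $T$, module $r$ satisfies its condition with $v_r(T)$ and $\theta^r(T)$ in place of $v_r^*$ and $\theta$. By Lemma 1(i), the prices are bounded, the slack prices vanish, and $\theta^r(T)-\theta(T)=O(\delta(T))$. Thus $\theta(T)$ violates the linear system by $O(\delta(T))$. Fact 1 gives (17), and Lemma 1(ii) applies. ∎

**Lemma 3:** For $0<x\le\bar\alpha$, let

$$\Gamma(x)=\sup_{0<\alpha\le\bar\alpha,\ \alpha\ne x}\frac{(\alpha-x)^2}{x(1+\alpha)\phi(\alpha/x)}.$$

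Then $\Gamma(x)\ge\max\{2s(x),s(\bar\alpha)\}$. If $\bar\alpha x\le1$, then $\Gamma(x)\le(\bar\alpha+\sqrt{\bar\alpha x})/(1+\bar\alpha)$.

*Proof:* With $u=\alpha/x$, the quotient is

$$\frac{x(u-1)^2}{(1+ux)\phi(u)}.$$

It tends to $2s(x)$ as $u\to1$. For $u>1$, the bounds $1-1/u\le\log u\le(u-1)/\sqrt u$ give

$$\frac{(u-1)^2}{u+\sqrt u}\le\phi(u)\le\frac{(u-1)^2}{u}.$$

So the quotient lies between $s(\alpha)$ and $\varphi(\alpha):=(\alpha+\sqrt{\alpha x})/(1+\alpha)$. If $x<\bar\alpha$, taking $\alpha=\bar\alpha$ completes the lower bound. If $x=\bar\alpha$, the bound $2s(x)$ already suffices.

Now let $\bar\alpha x\le1$, so that $x\le1$. The derivative $\varphi'(\alpha)$ has the sign of $2+\sqrt{x/\alpha}-\sqrt{\alpha x}$, which is positive. Hence $\varphi(\alpha)\le\varphi(\bar\alpha)$.

For $u<1$,

$$\phi(u)=\sum_{n\ge2}\frac{(1-u)^n}{n}\ge\sum_{n\ge2}\frac{(1-u)^n}{2^{n-1}}=\frac{(1-u)^2}{1+u}.$$

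The quotient is then at most $x(1+u)/(1+ux)\le2s(x)=\varphi(x)\le\varphi(\bar\alpha)$. ∎

*Proof of Theorem 2:* By (7), $p_is'(x_i^*)\le1/x_i^*$, and $\omega_i(x_i^*-\alpha)\ge0$. The contribution of mobile $i$ to (8) is therefore at most $\Gamma(x_i^*)$. Under the hypothesis of (b), every multiplier has $q_i=\omega_i=0$, and the contribution equals $\Gamma(x_i^*)$. Parts (a) and (b) follow from Lemma 3, since $s(\bar\alpha)=\gamma/(4+\gamma)$.

For (c), choose $x<\bar\alpha$ with $2s(x)>\sigma$. Since $K\ge\bar\alpha$, we have $s(x)<\kappa$. Place $n+1$ mobiles in one sector. Mobile 1 has ample wired capacity. Each of the others has a private link of capacity $c$, where $ns(c)=\kappa-s(x)$. Take $n$ so large that $c<x/(1+\bar\alpha)^2$.

Every optimum has $x_1\ge x$, since otherwise $x_1$ could be raised. Suppose that $x_1>x$. Then some other mobile has $x_k<c$. The marginal utility per unit of load $s$ is $(1+x_k)^2/x_k>1/c$ for that mobile, and at most $(1+\bar\alpha)^2/x<1/c$ for mobile 1. Transferring a little load from mobile 1 to mobile $k$ would increase $U$.

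The unique optimum is therefore $(x,c,\dots,c)$, and (b) gives $\sigma_-\ge2s(x)>\sigma$. ∎

## APPENDIX III: SUPPORTING LEMMAS AND PROOF FOR THEOREM 3

Put $G_{ik}=a_{kb(i)}$ for $k\ne i$ and $G_{ii}=0$. Then $I(y)=\mathbf 1+Gy$ and $\pi=G^{\mathsf T}\ell$.

Each function $\log S_i(e^z)$ is concave. In the variables $(\log x,z)$, Problem Q is therefore convex, and it is strictly feasible. It has an optimum because rates and powers are bounded, $y_i\ge x_i$, and $U\to-\infty$ as any rate tends to zero.

Fix an optimal $x^*$, and let $D=\mathrm{diag}(x_1^*,\dots,x_N^*)$. The powers that support $x^*$ form the nonempty polyhedron

$$\mathcal Y=\{y\ge0:\ y\ge D(\mathbf 1+Gy),\ Z(y)\le K\mathbf 1\}.$$

Any $y\in\mathcal Y$ is positive and satisfies $DGy<y$, so $DG$ has spectral radius less than one. Hence $\mathcal Y$ has the least element $y^\circ=(\mathrm{Id}-DG)^{-1}D\mathbf 1$, and $S_i(y^\circ)=x_i^*$. Since all gains are positive,

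$$\text{either }\ \mathcal Y=\{y^\circ\},\quad\text{or }\ Z_l(y^\circ)<K\text{ for all }l. \tag{23}$$

Let $w_i^*\ge0$ be the multiplier of the constraint $\log x_i\le\log S_i$, with $w_i^*=0$ for wired sources. Stationarity at $(x^*,y^\circ)$ reads

$$q_i^*x_i^*+w_i^*=1,\qquad \frac{w_i^*}{y_i^\circ}=\sum_kG_{ki}\frac{w_k^*}{I_k(y^\circ)}+p_i^*, \tag{24}$$

where the second equation is for mobiles. With the nonnegative matrix $H=(\mathrm{Id}-G^{\mathsf T}D)^{-1}a$, that equation says $w_i^*=y_i^\circ(H\mu^*)_i$.

The multipliers $(\lambda^*,\mu^*)$ thus form a nonempty polyhedron $\mathcal M$. It is defined by nonnegativity, by vanishing on the constraints that are slack at $(x^*,y^\circ)$, and by

$$q_i^*+(H\mu^*)_iI_i(y^\circ)=1/x_i^*\quad(i\le N),\qquad q_i^*=1/x_i^*\quad(i>N). \tag{25}$$

**Lemma 4:** There is $m>0$ such that, for all $(\lambda^*,\mu^*)\in\mathcal M$,

$$U(x^*)-U(x)+q^{*\mathsf T}(x-x^*)+\mu^{*\mathsf T}(Z(y)-K\mathbf 1)\ge\frac m2\|x-x^*\|^2 \tag{26}$$

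whenever $y\in(0,Y]^N$, $0<x_i\le S_i(y)$ for mobiles, and $0<x_i\le X$ for wired sources.

*Proof:* By (24), the concave function $\sum_iw_i^*\log S_i(e^z)$ has gradient $(p_i^*y_i^\circ)_i$ at $\log y^\circ$. Thus

$$\sum_{i\le N}w_i^*\log\frac{S_i(y)}{x_i^*}\le\sum_{i\le N}p_i^*y_i^\circ\log\frac{y_i}{y_i^\circ}.$$

Also, $\mu^{*\mathsf T}(Z(y)-K\mathbf 1)=p^{*\mathsf T}(y-y^\circ)$. The left side of (26) is therefore at least

$$\sum_iq_i^*x_i^*\,\phi\Big(\frac{x_i}{x_i^*}\Big)+\sum_{i\le N}p_i^*y_i^\circ\,\phi\Big(\frac{y_i}{y_i^\circ}\Big)+\sum_{i\le N}w_i^*\log\frac{S_i(y)}{x_i}.$$

All terms are nonnegative. We show that this expression dominates each $(x_i-x_i^*)^2$, up to a constant that is independent of the multiplier.

If $q_i^*x_i^*\ge1/2$, the first sum does so, because the rates are bounded.

Otherwise $w_i^*>1/2$, which bounds $\|\mu^*\|$ away from zero. Since all gains are positive, every $p_k^*$ is then bounded away from zero. The second sum dominates $\|y-y^\circ\|^2$. It therefore dominates $(S_i(y)-x_i^*)^2$, because $S_i$ is Lipschitz on $[0,Y]^N$. The third sum is at least $(S_i(y)-x_i)^2/(2Y^2)$. Together they dominate $(x_i-x_i^*)^2$. ∎

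At a feasible point, the last two terms on the left of (26) are nonpositive. So $x^*$ is unique.

We now use Appendix I with $\theta=\lambda$ and $v=x$. Here $\Lambda=\xi\|\psi\|^2$, and the left side of (16) is $(\tilde q-q^*)^{\mathsf T}e$.

**Lemma 5:** Assume (15), and put

$$R(t)=\frac{\|\Delta z(t)\|^2}{8\epsilon}+\frac{\|\Delta\mu(t)\|^2}{4\beta}.$$

For every $(\lambda^*,\mu^*)\in\mathcal M$ and every $y^*=e^{z^*}\in\mathcal Y$, the vector $\lambda^*$ is admissible with

$$V(t)=\frac{\|z(t)-z^*\|^2}{2\epsilon}+\frac{\|\mu(t)-\mu^*\|^2}{2\beta}.$$

*Proof:* Fix $t$, and use a superscript $+$ for values at $t+1$. Define

$$F(q,u)=\max_{u'\le u}(u'-qe^{u'}),\qquad \Psi(z)=\sum_{i\le N}F(\tilde q_i,\log S_i(e^z)).$$

The derivative $\partial_uF=[1-qe^u]^+$ lies in $[0,1]$, and it is nonincreasing and 1-Lipschitz in $u$. The function $\log S_i(e^z)$ is concave, its gradient has norm at most $\sqrt2$, and its Hessian has norm at most $1$. Hence $\Psi$ is concave with a $3N$-Lipschitz gradient. At $z(t)$ we have $\partial_i\Psi=w_i-\pi_iy_i$.

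The objective in (12) is $(1/\epsilon)$-strongly concave, and $z_i^*\le\log K<\log Y$. Compare its values at $z^+$ and $z^*$, and use

$$\Psi(z^*)\le\Psi(z)+\nabla\Psi(z)^{\mathsf T}(z^*-z),\qquad \Psi(z)+\nabla\Psi(z)^{\mathsf T}\Delta z\le\Psi(z^+)+\frac{\|\Delta z\|^2}{4\epsilon}.$$

This gives

$$\Psi(z^*)-\Psi(z^+)\le\hat p^{\mathsf T}(y^*-y^+)+A,\qquad A:=\frac{\|z-z^*\|^2-\|z^+-z^*\|^2}{2\epsilon}-\frac{\|\Delta z\|^2}{4\epsilon}.$$

By (13), $\Psi(z^+)=\sum_{i\le N}(\log x_i-\tilde q_ix_i)$. Since $x_i^*\le S_i(y^*)$, we have $\Psi(z^*)\ge\sum_{i\le N}(\log x_i^*-\tilde q_ix_i^*)$. Each wired source maximizes $\log x-\tilde q_ix$ on $(0,X]$. Finally, $\hat p^{\mathsf T}y^*\le K\hat\mu^{\mathsf T}\mathbf 1$. Writing $Z^+=Z(y^+)$, we obtain

$$U(x^*)-U(x)+\tilde q^{\mathsf T}e\le-\hat\mu^{\mathsf T}(Z^+-K\mathbf 1)+A.$$

Subtracting (26) at $(x,y^+)$ gives

$$(\tilde q-q^*)^{\mathsf T}e\le-\frac m2\|e\|^2-(\hat\mu-\mu^*)^{\mathsf T}(Z^+-K\mathbf 1)+A. \tag{27}$$

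The projection inequality for (14) gives

$$-(\mu^+-\mu^*)^{\mathsf T}(Z^+-K\mathbf 1)\le\frac{\|\mu-\mu^*\|^2-\|\mu^+-\mu^*\|^2-\|\Delta\mu\|^2}{2\beta}. \tag{28}$$

It remains to bound $(\mu_l^+-\hat\mu_l)(Z_l^+-K)$. Note that $|\mu_l^+-\hat\mu_l|\le\beta|\Delta Z_l|$. There are three cases.

- If $\mu_l^+>0$, then $Z_l^+-K=\Delta\mu_l/\beta$.
- If $\mu_l^+=0<\hat\mu_l$, then $K-Z_l^+\le|\Delta\mu_l|/\beta+|\Delta Z_l|$.
- If $\mu_l^+=\hat\mu_l=0$, the product is zero.

In every case,

$$(\mu_l^+-\hat\mu_l)(Z_l^+-K)\le|\Delta Z_l||\Delta\mu_l|+\beta\Delta Z_l^2\le\frac{\Delta\mu_l^2}{4\beta}+2\beta\Delta Z_l^2. \tag{29}$$

Since $\|\Delta Z\|\le Y\|a\|\|\Delta z\|$, (15) gives $2\beta\|\Delta Z\|^2\le\|\Delta z\|^2/(8\epsilon)$. Combining (27)–(29) proves (16). ∎

By Lemma 1(i), $x(t)\to x^*$, $R(t)\to0$, and $\lambda$, $\mu$ and $z$ are bounded. In particular, the powers stay away from zero. The next lemma supplies the rate.

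**Lemma 6:** For large $T$, the point $(\lambda(T),\mu(T),z(T))$ is within $O(\delta(T))$ of $\mathcal M\times\log\mathcal Y$.

*Proof:* Write $\delta=\delta(T)$, and evaluate all unmarked quantities at time $T$.

First consider the powers. By (13) and (14) in slot $T-1$, we have $S_i(y)\ge x_i^*-O(\delta)$ and $Z_l(y)-K\le\Delta\mu_l(T-1)/\beta$. The latter is an equality if $\mu_l>0$. Fact 1 gives $y^*\in\mathcal Y$ with

$$y-y^*=O(\delta),\qquad z-\log y^*=O(\delta),\qquad \mu^{\mathsf T}(K\mathbf 1-Z(y))=O(\delta). \tag{30}$$

Next consider stationarity. We have $\tilde q=q+O(\delta)$ and $\hat\mu=\mu+O(\delta)$. Also, $\min\{1/\tilde q_i,S_i(y)\}=x_i^*+O(\delta)$ by (13). Thus

$$w_i=1-q_ix_i^*+O(\delta),$$

and $S_i(y)=x_i^*+O(\delta)$ whenever $w_i>0$. With $\rho_i=w_i/y_i$, it follows that

$$\ell_i=\rho_ix_i^*+O(\delta),\qquad \rho_i(y_i-x_i^*I_i(y))=O(\delta). \tag{31}$$

For large $T$, we have $y_i(T+1)\le Z_{b(i)}(y(T+1))\le K+o(1)<Y$. The maximum in (12) is therefore interior. Its first-order condition, divided by $y_i$, gives $\rho=G^{\mathsf T}D\rho+a\mu+O(\delta)$. Hence $\rho=H\mu+O(\delta)$. Together with (31) and the expression for $w_i$, this yields

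$$q_i+(H\mu)_iI_i(y)=1/x_i^*+O(\delta)\qquad(i\le N). \tag{32}$$

For wired sources, $q_i=1/x_i^*+O(\delta)$ follows directly from their rule.

Finally consider complementary slackness. The slack link prices vanish by Lemma 1(i). By the definitions of $H$ and $y^\circ$, and by (31),

$$\mu^{\mathsf T}(Z(y)-Z(y^\circ))=(H\mu)^{\mathsf T}(\mathrm{Id}-DG)(y-y^\circ)=\sum_{i\le N}(H\mu)_i(y_i-x_i^*I_i(y))=O(\delta).$$

Adding the last relation in (30) gives $\mu^{\mathsf T}(K\mathbf 1-Z(y^\circ))=O(\delta)$. So $\mu_l=O(\delta)$ for every sector that is slack at $y^\circ$.

By (23), either $y=y^\circ+O(\delta)$ or $\mu=O(\delta)$. In both cases we may replace $I_i(y)$ by $I_i(y^\circ)$ in (32). Thus $(\lambda,\mu)$ violates the linear system defining $\mathcal M$ by $O(\delta)$, and Fact 1 completes the proof. ∎

*Proof of Theorem 3:* Lemmas 5 and 6 give (17). By Lemma 1(ii), $e$ and $R$ tend to zero geometrically and $\lambda$ converges geometrically. By the definition of $R$, the sequences $z$ and $\mu$ also converge geometrically. Lemma 6 places the limiting power vector in $\mathcal Y$. ∎
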